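# A Short Proof of Local Q-Linear Convergence and Active Set Identification for ADMM on Penalized Regression Problems

Claude

*Autonomous unpublished manuscript*

**ABSTRACT**

We give an elementary, self-contained proof of the theorem of Dohmatob, Eickenberg, Thirion and Varoquaux on the local behavior of ADMM for least squares with a mixed-norm penalty, in corrected form. One ridge-regression identity supplies every estimate on the data, and one eigenvector argument produces the Friedrichs angle. Three clauses of the published statement are false. We give a counterexample and prove a replacement for each. In particular, the Friedrichs-angle rate holds for the limiting iteration as the tuning parameter tends to infinity, but fails for large finite values at every nondegenerate fixed point with nonempty support.

***Index Terms*—** ADMM, active set identification, linear convergence, Friedrichs angle

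## 1 Introduction

The Alternating Direction Method of Multipliers (ADMM) is a standard solver for

$$\underset{(w,z)\in\mathbb R^p\times\mathbb R^q}{\text{minimize}}\ \tfrac12\|Xw-y\|^2+\lambda\Omega(z)\quad\text{subject to } Kw=z. \tag{1}$$

Here $\lambda>0$, the vector $z$ is cut into blocks $z_1,\dots,z_d$, and $\Omega(z)=\sum_j\|z_j\|$. Theorem 1 of Dohmatob et al. [1] describes the algorithm near a fixed point. Its proof uses two preliminary results whose proofs are omitted, and imports theorems on the smoothness of metric projections, on attracting fixed points, and on optimal rates for matrix powers. Section 2 gives a proof that imports none of these.

The printed theorem cannot be proved word for word. The table lists every change, and Section 4 has the counterexamples.

| Part of [1, Theorem 1] | What is proved here |
|---|---|
| (a) | As printed, except that the support inclusion needs the open ball. It can fail on the boundary. |
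| (b) | As printed. |
| (c1) | As printed, closed ball included, except that the final sentence needs $\epsilon(x^*)>0$. It is false otherwise. |
| (c2) | As printed, with "rate" in the sense of Ostrowski's theorem, on which [1] relies. |
| (c3) | False for finite $\rho$. We prove it in the limit $\rho\to\infty$, with an explicit error bound for every $\rho$. |

### 1.1 Notation and terminology

We write $\|\cdot\|$ for the euclidean and spectral norms, $r(\cdot)$ for the spectral radius, $\preceq$ for the semidefinite order, $K^+$ for the pseudo-inverse, and $P_E$ for the orthogonal projector onto a subspace $E$. Given subspaces $U,V$, put $U_0=U\cap(U\cap V)^\perp$ and $V_0=V\cap(U\cap V)^\perp$. Their *Friedrichs angle* $\theta_F$ is defined by

$$\cos\theta_F=\max\{\langle a,v\rangle: a\in U_0,\ v\in V_0,\ \|a\|\le1,\ \|v\|\le 1\}.$$

### 1.2 The ADMM iterates for problem (1)

Fix $\rho>0$, and put $\kappa=\lambda/\rho$ and $H=K^TK+\rho^{-1}X^TX$. With scaled dual variable $u$, one step of ADMM is

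$$\begin{aligned}
w^{(k+1)}&=H^{-1}\big(K^T(z^{(k)}-u^{(k)})+\rho^{-1}X^Ty\big),\\
(z^{(k+1)},u^{(k+1)})&=\Phi(Kw^{(k+1)}+u^{(k)}).
\end{aligned}\tag{2}$$

The map $\Phi(s)=(z,u)$ splits $s$ by block soft-thresholding:

$$z_j=\begin{cases}s_j-\kappa s_j/\|s_j\|&\text{if }\|s_j\|>\kappa,\\0&\text{otherwise,}\end{cases}\qquad u=s-z. \tag{3}$$

**Assumption.** As in [1], $H$ is invertible.

### 1.3 Examples

Blocks of size one give the *anisotropic* case, which contains the Lasso and anisotropic total variation. Larger blocks give the Group-Lasso, isotropic total variation and Sparse Variation. We allow unequal block sizes, so TV-L1 is covered too.

## 2 Our contributions

### 2.1 Preliminaries

Define

$$G=KH^{-1}K^T,\quad A=[\,G\ \ I-G\,],\quad b=\rho^{-1}KH^{-1}X^Ty,\quad \tilde A(x)=Ax+b.$$

Substituting the first line of (2) into the second shows that $x^{(k)}=(z^{(k)},u^{(k)})$ obeys

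$$x^{(k+1)}=T(x^{(k)}),\qquad T=\Phi\circ\tilde A.$$

Throughout, $U=\operatorname{Im}K$, $P=P_U$ and $\eta=\|XK^+\|^2/\rho$.

**Lemma 2.1.**

*(i) $0\preceq G\preceq P$ and $\|P-G\|\le\eta$.*

*(ii) $0<\|A\|\le1$, and $\Phi$ is 1-Lipschitz.*

*(iii) If $(z^*,u^*)$ is a fixed point of $T$ and $Gv=v$, then $\langle v,u^*\rangle=0$.*

*Proof.* Completing the square gives

$$\langle v,(I-G)v\rangle=\min_w\ \|Kw-v\|^2+\rho^{-1}\|Xw\|^2, \tag{4}$$

with minimizer $w=H^{-1}K^Tv$.

(i) Trying $w=0$ gives $G\succeq0$. Dropping the last term gives $G\preceq P$. Trying $w=K^+v$ gives $P-G\preceq\eta I$.

(ii) By (i), $0\ne AA^T=G^2+(I-G)^2\preceq I$. If $(z,u)=\Phi(s)$ and $(z',u')=\Phi(s')$, then $\langle z,u\rangle=\kappa\Omega(z)\ge\langle z,u'\rangle$, and symmetrically. Hence $\langle z-z',u-u'\rangle\ge0$, that is, $\|z-z'\|^2+\|u-u'\|^2\le\|s-s'\|^2$.

(iii) The minimum in (4) is zero, so $XH^{-1}K^Tv=0$ and $\langle v,b\rangle=0$. Now take the inner product of $v$ with the fixed-point equation $z^*+u^*=Gz^*+(I-G)u^*+b$. □

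### 2.2 Behavior of ADMM around fixed points

The *support* of $x=(z,u)$ is $\{j:z_j\neq0\}$, and $\mathcal A_z(x)$ is the set of points with the same support as $x$. With $s=\tilde A(x)$, put

$$\epsilon(x)=\min_j\big|\|s_j\|-\kappa\big|,\qquad \mathcal B(x)=\{x':\|x'-x\|\le\epsilon(x)/\|A\|\}.$$

**Theorem 1.**

**(a) Attractivity of supports.** *For every $x$, the map $T$ sends $\mathcal B(x)$ into the closed ball of radius $\epsilon(x)$ about $T(x)$, and sends the interior of $\mathcal B(x)$ into $\mathcal A_z(T(x))$.*

**(b) Fréchet-differentiability.** *If $\epsilon(x)>0$, then $T$ is differentiable at $x$, with*

$$T'(x)=FA,\qquad F=\begin{bmatrix}D\\ I-D\end{bmatrix}.$$

*Here $D$ is block-diagonal, with $D_j=I-\frac{\kappa}{\|s_j\|}P_{\langle s_j\rangle^\perp}$ for $j$ in the support of $T(x)$, and $D_j=0$ otherwise. In the anisotropic case, $D$ is the coordinate projector onto that support.*

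**(c)** *Let $x^*=(z^*,u^*)$ be a fixed point of $T$, and let $\epsilon=\epsilon(x^*)$.*

**(c1) Finite-time identification.** *If $x^{(m)}\in\mathcal B(x^*)$, then $x^{(k)}\in\mathcal A_z(x^*)$ for all $k>m$, with at most one exception. In particular, the support is identified in finite time if $\epsilon>0$ and $x^{(k)}\to x^*$.*

**(c2) Local Q-linear convergence.** *Suppose $\epsilon>0$ and $r:=r(T'(x^*))<1$. For each $\gamma\in(r,1)$ there is a norm $|\cdot|$ such that iterates started near $x^*$ satisfy*

$$|x^{(k+1)}-x^*|\le\gamma\,|x^{(k)}-x^*|\qquad(k\ge0).$$

*They also satisfy $\limsup_k\|x^{(k)}-x^*\|^{1/k}\le r$.*

**(c3) Optimal rate in the anisotropic case.** *Suppose all blocks have size one and $\epsilon>0$. Take $D$ and $F$ at $x^*$, and put*

$$V=\operatorname{Im}D,\quad N=\ker(P-D),\quad M=AF,\quad M_\infty=PD+(I-P)(I-D).$$

*Then $F$ is an isometry, iterates started in $\mathcal B(x^*)$ satisfy $x^{(k+1)}-x^*=FM^kA(x^{(0)}-x^*)$, and for all $k\ge1$,*

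$$\|M^k-M_\infty^k\|\le k\eta,\qquad \|M_\infty^k-P_N\|=\cos^k\theta_F(U,V). \tag{5}$$

*Thus the iteration obtained by letting $\rho\to\infty$ with the support fixed has optimal rate $\cos\theta_F$. If $K=I$, it converges in one step.*

*Proof of Theorem 1.*

*Part (a).* The first inclusion follows from Lemma 2.1(ii). Suppose the supports of $T(x)$ and $T(x')$ differ at $j$, and put $s'=\tilde A(x')$. Exactly one of $\|s_j\|$ and $\|s'_j\|$ exceeds $\kappa$, so

$$\epsilon(x)\le\big|\|s_j\|-\kappa\big|\le\big|\|s_j\|-\|s_j'\|\big|\le\|s_j-s'_j\|\le\|s-s'\|. \tag{6}$$

Therefore $\|x-x'\|\ge\epsilon(x)/\|A\|$.

*Part (b).* Near $s$, each block stays in one case of (3). The derivative of $v\mapsto v/\|v\|$ is $(I-vv^T/\|v\|^2)/\|v\|$. Hence $\Phi'(s)=F$, and the chain rule applies.

*Part (c1).* If $\epsilon=0$, then $x^{(m)}=x^*$, so assume $\epsilon>0$. Put $s^{(k)}=\tilde A(x^{(k)})$, $s^*=\tilde A(x^*)$ and $\delta_k=\|s^{(k)}-s^*\|$. By Lemma 2.1(ii), $\delta_k$ is nonincreasing and $\delta_m\le\epsilon$. By (6), once $\delta_k<\epsilon$, all iterates from $x^{(k+1)}$ on have the right support.

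Suppose $x^{(k+1)}$ has the wrong support for some $k\ge m$. Then (6), applied to $s^*$ and $s^{(k)}$, consists of equalities. These force $\|s_j^{(k)}\|=\kappa<\|s_j^*\|$, with the two blocks pointing the same way and all other blocks equal. So $x^{(k+1)}=(z^*-v,u^*)$, where $v$ equals $z_j^*$ in block $j$ and vanishes elsewhere, and $\|v\|=\epsilon$. Since $\langle v,u^*\rangle=\kappa\epsilon\ne0$, Lemma 2.1(iii) gives $Gv\ne v$. As $0\preceq G\preceq I$, we get $\delta_{k+1}=\|Gv\|<\epsilon$, and no further exception occurs.

*Part (c2).* Let $J=T'(x^*)$ and $r<\beta<\gamma$. Since $(J/\beta)^k\to0$, the formula $|h|=\sup_{k\ge0}\beta^{-k}\|J^kh\|$ defines a norm, and $|Jh|\le\beta|h|$. For small $h$,

$$|T(x^*+h)-x^*|\le\beta|h|+o(|h|)\le\gamma|h|,$$

and this estimate iterates. A sequence converging to $x^*$ eventually obeys it for each $\gamma\in(r,1)$, so equivalence of norms gives the last claim.

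*Part (c3).* Since $D$ is an orthogonal projector, $F$ is an isometry. By (3), $\Phi$ is affine within distance $\epsilon$ of $s^*$, which gives the formula for the iterates. Both $M$ and $M_\infty=[\,P\ \ I-P\,]F$ have norm at most 1, and $M-M_\infty=(G-P)(2D-I)$ has norm at most $\eta$. Telescoping gives the first half of (5).

For the second half, expand

$$C:=M_\infty^TM_\infty=DPD+(I-D)(I-P)(I-D)=I-(P-D)^2.$$

The middle expression commutes with $D$, and the last is symmetric in $P$ and $D$. So $C$ commutes with $P$, $D$ and $M_\infty$, and these preserve $N=\ker(I-C)$ and $N^\perp$. It follows that $M_\infty=I$ on $N$ and that $\|M_\infty^kh\|^2=\langle h,C^kh\rangle$ for all $h$. Therefore $\|M_\infty^k-P_N\|=\sigma^k$, where $\sigma^2<1$ is the top eigenvalue of $C$ on $N^\perp$ (and $\sigma=0$ if $N^\perp=\{0\}$).

It remains to show $\sigma=\cos\theta_F$. Since $N=(U\cap V)\oplus(U^\perp\cap V^\perp)$, we have $U_0=PN^\perp$ and $V_0=DN^\perp$. In particular, $PV_0\subseteq U_0$ and $DU_0\subseteq V_0$. The form $\langle v,Cv\rangle$ equals $\|Pv\|^2$ on $V_0$ and $\|Dv\|^2$ on $U_0$, so its maximum on the unit ball of either space is $\cos^2\theta_F$. Thus $\cos\theta_F\le\sigma$.

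Conversely, if $\sigma>0$, take an eigenvector $h\in N^\perp$ for $\sigma^2$. Since $Ph\ne Dh$, one of $Ph\in U_0$ and $Dh\in V_0$ is nonzero, and it is again an eigenvector for $\sigma^2$. Thus $\sigma\le\cos\theta_F$.

Finally, if $K=I$, then $M_\infty=D$ is idempotent. □

## 3 Relation to prior work

### 3.1 Fixed-point form and identification

The operator $T$ and the margin $\epsilon(x)$ come from [1]. So does the idea of (6), which has an antecedent in Bayram and Selesnick [2]. The variable $s$ is the Douglas–Rachford variable of ADMM [3], and $\Phi$ is Minty's parametrization [4] of the graph of $\kappa\partial\Omega$. Direct analyses of the thresholding map also appear in [5] for basis pursuit and in [6] for isotropic total variation.

### 3.2 Fréchet-differentiable nonlinear systems

For (b), the proof in [1] calls on Holmes's theory of metric projections [7], where differentiating $v/\|v\|$ is enough. Our proof of (c2) is the classical adapted-norm proof of Ostrowski's theorem [8, §10.1], and we claim no novelty for it.

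### 3.3 Partly smooth functions and Friedrichs angles

The closest general results are those of Liang, Fadili, Peyré and Luke [9] and Liang, Fadili and Peyré [10]. They cover many more penalties, using identification theory for partly smooth functions and Riemannian Hessians. Their Friedrichs-angle rate requires both terms of the objective to be locally polyhedral, so it does not conflict with Section 4. Erseghe [11] locates the eigenvalues of linearized ADMM through the CS decomposition.

The equality in (5) is a theorem of Bauschke et al. [12], valid in Hilbert space. Their proof also uses the product $C$, and then invokes the duality $\theta_F(U,V)=\theta_F(U^\perp,V^\perp)$, which has a recent short proof [13]. The matrix $C$ and its commutation property are classical; see Davis [14].

**Comparison.** There are two main simplifications. First, identity (4) yields all the estimates on $G$ and $A$. It replaces both the omitted spectral argument of [1] and its Woodbury expansion, which needs $K$ injective. Second, the observation that $Ph$ or $Dh$ is again an eigenvector identifies the Friedrichs angle without principal-angle decompositions or duality. Identity (4) also settles the boundary case of (c1), which [1] deduces from the false closed-ball form of (a).

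## 4 Counterexamples and further results

Nothing in this section is used in the proof of Theorem 1.

**The scalar Lasso.** Take $X=K=1$, $y\ge\lambda$ and any $\rho>0$. Then $G=g:=\rho/(1+\rho)$ and $b=(1-g)y$. The point $x^*=(y-\lambda,\kappa)$ is fixed, $\epsilon=y-\lambda$, and

$$T(z,\kappa)=\big(z^*+g(z-z^*),\ \kappa\big)\qquad(z\ge0).$$

- *The closed-ball form of (a) fails.* If $y>\lambda$, the point $x^*-\epsilon A^T/\|A\|^2$ lies in $\mathcal B(x^*)$. Its image $(0,\kappa)$ has the wrong support.
- *Convergence alone does not give identification.* If $y=\lambda$, the iterates $(g^k,\kappa)$ converge to $(0,\kappa)$ and never have its support.
- *The printed (c3) fails.* If $y>\lambda$, then $U=V=\mathbb R$ and $\cos\theta_F=0$. Yet the error is multiplied by exactly $g>0$ at each step. There is no finite termination, although $K=I$.

**The meaning of the rate in (c2).** The euclidean error ratios need not have upper limit at most $r$. Take the Lasso with $K=I_2$, $\rho=5$ and $X^TX=\left(\begin{smallmatrix}7&-4\\-4&3\end{smallmatrix}\right)$. Since $X^T$ is onto, we can choose $y$ so that $z^*=(1,0)$, $u^*=(\kappa,0)$ is fixed. Then

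$$G=\tfrac14\begin{pmatrix}2&1\\1&3\end{pmatrix},\qquad M=\tfrac14\begin{pmatrix}2&-1\\1&1\end{pmatrix}.$$

The eigenvalues of $M$ are $\frac{\sqrt3}{4}e^{\pm i\pi/6}$, so $r=\sqrt3/4$ and $M^6=-r^6I$. Starting from $x^*+tFe_1$ with small $t\neq0$, the ratio $\|Me_1\|=\sqrt5/4>r$ recurs every six steps.

Euclidean Q-linear convergence does hold, with a possibly larger factor.

**Proposition 4.1.** *Under the hypotheses of (c2), there is $\gamma_0<1$ such that iterates started near $x^*$ satisfy $\|x^{(k+1)}-x^*\|\le\gamma_0\|x^{(k)}-x^*\|$ for all $k\ge1$.*

*Proof.* Write $M=AF$, for any block sizes. Since $\|A\|\le1$, the equality $\|AFh\|=\|Fh\|$ forces $Fh=A^TMh$. Adding the two halves of this equation, and then reading its first half, gives

$$\|Mh\|=\|Fh\|\ \Longrightarrow\ Mh=h\ \text{ and }\ Dh=Gh. \tag{7}$$

This holds for complex $h$ too, and does not use $r<1$.

Now $r(M)=r<1$ and $F$ is injective, so (7) and compactness give $\|Mh\|\le\beta\|Fh\|$ for some $\beta<1$. For $h=s^{(k-1)}-s^*$, we have $x^{(k)}-x^*=Fh+o(\|h\|)$ and

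$$\|x^{(k+1)}-x^*\|\le\|A(x^{(k)}-x^*)\|=\|Mh\|+o(\|h\|).$$

Since $\|h\|\le\|x^{(0)}-x^*\|$, any $\gamma_0\in(\beta,1)$ works. □

**Large finite $\rho$.** The failure of the printed (c3) is not special to the scalar example. There are finitely many supports, each with $\cos\theta_F<1$, so the condition on $\eta$ below holds for all large $\rho$.

**Proposition 4.2.** *In the setting of (c3), suppose $z^*\ne0$ and $2\eta<1-\cos\theta_F$. Then there are iterates, started arbitrarily near $x^*$ and converging to it, with*

$$\limsup_k\|x^{(k)}-x^*\|^{1/k}\ge1-\eta>\cos\theta_F.$$

*Proof.* We first show that $\ker(I-M)$ is a proper subspace of $N$. If $Mh=h$, then (7) gives $Dh=Gh\in U$. Substituting in $Mh=h$ gives $G(h-Dh)=0$, so $h-Dh\in\ker G=U^\perp$. Hence $Ph=Dh$, that is, $h\in N$. Moreover, $z^*=G(z^*-u^*)+b$ lies in $U\cap V\subseteq N$. But $\langle z^*,u^*\rangle=\kappa\Omega(z^*)>0$, so $Mz^*=Gz^*\ne z^*$ by Lemma 2.1(iii).

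The powers of $M$ are bounded, so the eigenvalue 1 has no nontrivial Jordan block. Its algebraic multiplicity is therefore less than $\dim N$.

Now $M_\infty$ is the identity on $N$ and has norm $\cos\theta_F$ on $N^\perp$. For complex $\zeta$ in the annulus

$$\eta<|\zeta-1|<1-\cos\theta_F-\eta,$$

we thus have $\|(\zeta I-M_\infty)h\|>\eta\|h\|$ for all $h\neq0$. So no matrix on the segment from $M_\infty$ to $M$ has an eigenvalue in this annulus. By continuity of eigenvalues, $M$ has exactly $\dim N$ eigenvalues, counted with multiplicity, in the disc $|\zeta-1|\le\eta$.

One of them satisfies $\zeta\ne1$, and then $1-\eta\le|\zeta|<1$ by (7). At least one of the real and imaginary parts of its eigenvector, call it $h$, has $\limsup_k\|M^kh\|^{1/k}=|\zeta|$. Start from $x^*+tFh$ with small $t\ne0$. □

## 5 Concluding remarks

The local theory of ADMM for problem (1) follows from identity (4), the explicit form of soft-thresholding, and elementary linear algebra. For large $\rho$, the Friedrichs angle describes the anisotropic iteration over $k\ll1/\eta$ steps, up to the error in (5). The worst-case asymptotic rate at a nondegenerate fixed point with $z^*\neq0$ is instead $1-O(1/\rho)$, so taking $\rho$ very large slows the algorithm down.
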